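# Universal Invertible Whitening of Positive Markov Sources and of Compact Classes of Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A divergence estimator designed for independent and identically distributed (i.i.d.) data can be used on two sources with memory if one suitable invertible transform whitens both. The usual whitening transforms depend on the source. We construct transforms that do not. For each finite alphabet and each order $r$, one stationary code maps every order-$r$ Markov source with positive transition probabilities to an exactly i.i.d. process on a countable alphabet. The code and its inverse compute each symbol from a finite, data-dependent window. The divergence between two output marginals equals the divergence rate between the inputs. With a general output alphabet, the same holds for order-$r$ sources whose memory acts through a fixed finite partition with positive cell probabilities, and for every compact set of stable zero-mean Gaussian autoregressions of order $r$. No such code exists if the order is unbounded, for all ergodic first-order chains on four letters, or for all first-order sources on $[0,1]$ with transition densities bounded above and below. We give no bound on the window length.**

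***Index Terms*—Bernoulli factory, divergence rate, finitary isomorphism, Markov sources, universal estimation of information measures, whitening.**

## I. Introduction

Let $P$ and $Q$ be stationary Markov sources of order $r$ with transition densities $p$ and $q$. The rate at which their Kullback–Leibler divergence [1] accumulates is

$$\bar D(P\|Q)=\mathrm E_P\log\frac{p(X_0\mid X_{-r}^{-1})}{q(X_0\mid X_{-r}^{-1})}.\tag{1}$$

Wang, Kulkarni, and Verdú [2] gave a universal estimator of the divergence between two continuous distributions from i.i.d. samples. For the rate (1) they proposed a reduction [2, Sec. IV]: pass both sources through a one-to-one transform that whitens them simultaneously, and estimate at the output. They took the availability of the transform as a hypothesis. In a universal problem, however, the transform must be chosen before the sources are known. We ask whether one invertible transform can remove the memory of every source in a model.

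For finite alphabets, earlier transforms each meet part of this requirement. The Burrows–Wheeler transform is universal and invertible, and it underlies the estimator of [4], but its output is only approximately piecewise memoryless [3]. The procedures of Elias [5] and Blum [6], and the finitary codes of Harvey, Holroyd, Peres, and Romik [7], are universal and exact. They are not invertible, and since their output symbols have the same law for all sources, those symbols carry no divergence. Keane and Smorodinsky [8] proved that a mixing Markov chain is finitarily isomorphic to an i.i.d. process; see [9] for a new proof. That code is exact and invertible, but it is built from the transition probabilities.

For continuous alphabets, the innovations filter and Rosenblatt's transform [10] also depend on the source. A linear filter whitens two Gaussian sources only if their spectra are proportional. Spinka [11] constructs finitary isomorphisms for a wide class of regenerative processes, again one law at a time. Li and Liu [12] show that divergences govern the exact sequential simulation of one experiment by another, where no inverse is required.

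In this paper we construct transforms that are at once universal, exact, and invertible. One code serves all positive Markov sources of a given order on a finite alphabet. This is a source-universal form of the isomorphism in [8], with a countable output alphabet. The construction extends to continuous sources whose memory acts through a fixed finite partition with positive cell probabilities, and to compact sets of stable zero-mean Gaussian autoregressions of a given order. In each case every divergence rate in the model becomes a single-letter divergence. We also show that three natural larger models admit no such code.

Several tools are borrowed. Bracket matching at equal densities goes back to Meshalkin [13]. Marker methods come from [8], stationary allocation of extracted randomness from [7], and the regularization of renewal processes from [11], [14]. Our coin simulation adapts the Bernoulli factories of [15]–[18].

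Section II states the results and shows that divergence is preserved. Section III whitens a general class of renewal sources. Section IV reduces the Markov and Gaussian models to that class. Section V gives the impossibility results.

## II. Universal Whitening Transforms

### A. Main Results

Alphabets are standard Borel spaces, and sources are stationary processes indexed by $\mathbb Z$. A *code* is a Borel map of sequences that commutes with the shift.

*Definition 1:* A code $\phi$ is *finitary* for a class of sources if there are Borel sets $C_R$ and Borel maps $\phi_R$, $R\ge0$, with the following property. Under every source in the class, almost surely, $X_{-R}^R\in C_R$ for some $R$, and $\phi(X)_0=\phi_R(X_{-R}^R)$ for every such $R$. It is a *finitary isomorphism* if one code, finitary for the class of outputs, recovers $X$ from $\phi(X)$ almost surely under every source. It is a *universal whitening transform* if, in addition, $\phi(X)$ is i.i.d. under every source $P$. We write $F_P$ for the law of $\phi(X)_0$.

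The sets $C_R$ and the maps $\phi_R$ do not depend on the source. Finite windows are essential to the question, because a code that sees the whole path can first identify the source. Compositions of finitary codes are finitary.

Fix $r\ge1$ and a Borel partition of the alphabet into finitely many cells, at least two. Let $\mathcal M_r$ be the class of sources for which the conditional law of $X_t$ given the past depends only on the cells of $X_{t-r},\dots,X_{t-1}$, and gives every cell positive probability. The conditional laws are otherwise arbitrary. If the cells are the letters of a finite alphabet, $\mathcal M_r$ consists of all order-$r$ chains with positive transition probabilities.

*Theorem 1:* The class $\mathcal M_r$ has a universal whitening transform, and

$$D(F_P\|F_Q)=\bar D(P\|Q)\tag{2}$$

for all $P,Q$ in the class. If the alphabet is finite, the output alphabet can be taken countable.

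*Theorem 2:* Consider the stationary Gaussian sources

$$X_t=a_1X_{t-1}+\dots+a_rX_{t-r}+\sigma\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathrm N(0,1),$$

where $\sigma>0$ and $1-\sum_i a_iz^i$ has no zero in $|z|\le1$. Every compact set of such parameters $(a,\sigma)$ has a universal whitening transform, and (2) holds on that set.

### B. Preservation of Divergence

Identity (2) follows by applying the next lemma to the transform and to its inverse. The argument is related to the large-deviation obstruction of Marton and Shields [19].

*Lemma 1:* Let $(P,Q)$ and $(P',Q')$ be pairs of ergodic Markov sources, each pair having transition densities with respect to a common measure. Assume that $\bar D(P\|Q)=\infty$ or that $P\ll Q$ on finite windows. If a code that is finitary for $\{P,Q\}$ maps $P$ to $P'$ and $Q$ to $Q'$, then $\bar D(P'\|Q')\le\bar D(P\|Q)$.

The assumption holds for i.i.d. pairs, for pairs in $\mathcal M_r$, and for pairs with positive transition densities.

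*Proof:* Suppose $\bar D(P\|Q)<\infty$. Let $f_t$ be the bounded function

$$\log\big(\epsilon+(1-\epsilon)\min\{p'/q',M\}\big)$$

evaluated at the output transition at time $t$. Successive conditioning gives $\mathrm E_Q\exp\sum_{t=1}^nf_t\le1$. Put $g_t=f_t$ if the code determines the required outputs from $X_{t-R}^{t+R}$, and $g_t=\log\epsilon$ otherwise. Then $g_t\le f_t$.

Let $\Lambda_n$ be the likelihood ratio of $P$ to $Q$ on $[1-R,n+R]$. We have

$$\mathrm E_P\Big[\Lambda_n^{-1}\exp\sum_{t=1}^ng_t\Big]\le \mathrm E_Q\exp\sum_{t=1}^ng_t\le1.$$

Under $P$, the ergodic theorem gives $n^{-1}\log\Lambda_n\to\bar D(P\|Q)$ and $n^{-1}\sum_t g_t\to\mathrm E_Pg_0$. Markov's inequality therefore yields $\mathrm E_Pg_0\le\bar D(P\|Q)$. Letting $R\to\infty$ and then $M\to\infty$ gives $\bar D(P'\|Q')+\log(1-\epsilon)\le\bar D(P\|Q)$. Let $\epsilon\to0$. □

This completes the reduction proposed in [2] for the classes above. If both sources are observed on $[-n,n]$, their outputs at times $1,\dots,k_n$ can be computed, where $k_n\to\infty$ almost surely. Any estimator that is strongly consistent for i.i.d. samples from $F_P$ and $F_Q$ then converges to $\bar D(P\|Q)$. Our output laws have atoms, so the estimator must allow for them.

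## III. Whitening of Renewal Sources

### A. Renewal Sources With Tokens

Fix $d\ge1$. For $\beta\in(0,1)^d$, a *token* is a vector of $d+1$ independent bits. One is fair and the others have means $\beta_1,\dots,\beta_d$. Put

$$\kappa=\kappa(\beta)=\frac14\prod_{i=1}^d\beta_i(1-\beta_i)\le\frac1{16},\qquad \|f\|=\sum_{|\alpha|\le3}\frac{|\partial^\alpha f(\beta)|}{\alpha!}.$$

The quantity $\|f\|$ depends on the point $\beta$ and satisfies $\|fg\|\le\|f\|\,\|g\|$. Since $\kappa\le1/16$, constants can be absorbed into powers of $1/\kappa$.

*Definition 2:* Suppose that each $\beta\in(0,1)^d$ is assigned a stationary renewal process. Its points are called *gates*. Let $u_n(\beta)$ be the probability of a gate at $n$ given a gate at $0$, and let $\bar u(\beta)$ be the density of gates. Assume that these functions are $C^3$ and that there are positive integers $\ell,K$ such that, for all $\beta$,

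$$u_n=0\quad(0<n<\ell),\qquad u_n\ge\kappa^K\quad(n\ge\ell),\tag{3}$$

$$\|\bar u\|\le\kappa^{-K},\qquad\|u_n-\bar u\|\le\kappa^{-K}e^{-\kappa^Kn}\quad(n\ge1).\tag{4}$$

A *token source* with parameter $\beta$ consists of these gates, each carrying a *filler* and four tokens. Given the gates, the fillers are independent, and the law of each depends only on the distance to the preceding gate. The filler laws are otherwise arbitrary, on a fixed alphabet. The tokens are independent of each other and of everything else.

*Theorem 3:* Under (3) and (4), the class of all token sources has a universal whitening transform, with output $Y$. The output alphabet is countable if the filler alphabet is. Moreover, for every continuous $G\ge\kappa^K$ on $(0,1)^d$, some nonnegative integer-valued function of $Y_0$ has mean $G(\beta)$ under every source.

The pieces between gates are already i.i.d. The difficulty is that their lengths determine their positions. We first spend the tokens to thin the gates to a pattern generated by a Bernoulli process. We then move the pieces to positions that are independent of their lengths. Invertibility requires that every token and every piece be used exactly once, whatever the source.

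### B. An Exchange Lemma

Let $W$ be stationary and ergodic under each source of a class. Suppose that a finitary function of $W$ places a finite list of *slots* at each site, with finite mean. Each slot has a type from a countable set. Given $W$, the slots hold independent *items*, and the law of an item depends only on its type and on the source.

A *reading procedure* runs in rounds. In each round, each site requests finitely many items of specified types, waits, or halts permanently. Its action is a finitary function of $W$ and the answers from earlier rounds. In the *ideal run*, each request is answered by a fresh independent item of the requested type. We require that every site halt almost surely in that run. The *transcript* of a site is the list of answers it receives.

*Lemma 2:* Suppose that, for every source and every type, the mean number of requests per site in the ideal run equals the mean number of slots per site. Then one finitary isomorphism maps $(W,\text{items})$ to a process with the law of $(W,\text{ideal transcripts})$, under every source.

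*Proof:* In each round and for each type, write at every site an opening bracket for each request, followed by a closing bracket for each unused slot. Match the brackets in the usual way, and answer each request with the item in its slot.

We prove by induction that the run has the ideal law and that, given $W$ and the answers so far, the unused items are independent with their original laws. Suppose this holds before some round. By hypothesis, the density of requests in that round is at most the density of unused slots.

All processes involved are factors of the product of $W$ with an i.i.d. process, so they are ergodic. Unmatched brackets of both kinds cannot both have positive density, since an unmatched opening bracket would then precede an unmatched closing one. By stationarity, the matched brackets of the two kinds have equal densities. Hence every request is matched. The matching depends only on $W$ and earlier answers, so the induction continues.

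The density of unused slots of each type tends to zero, so every slot is eventually used. A bracket's partner is found by a finite search. Each round is therefore finitary, and so are the transcripts, because each site halts.

Conversely, the rounds and matchings can be replayed from $W$ and the transcripts. Each slot is matched in some finite round, and its item is then read from the transcript of its partner. This is a finitary inverse. □

### C. Coins and Counts

An *$f$-coin* is a procedure that reads tokens and returns $1$ with probability $f(\beta)$, for every $\beta$. Its *cost* is the mean number of tokens read.

Two examples will be used throughout. For a constant $c\in[0,1]$, read fair bits until the first $1$, say at position $i$, and return the $i$th binary digit of $c$. This is a $c$-coin of cost $2$.

A *trial* reads two tokens and succeeds if the first is all ones and the second is all zeros. Its success probability is $\kappa$. Running up to $j$ trials and stopping at the first failure gives a $\kappa^j$-coin of cost at most $32/15$.

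*Lemma 3:* For each positive integer $L$ there is $L'=L'(L,d)$ with the following property. If $f$ is $C^3$ on $(0,1)^d$ with $\kappa^L\le f\le1-\kappa^L$ and $\|f\|\le\kappa^{-L}$, then there is an $f$-coin whose cost is continuous in $\beta$ and at most $\kappa^{-L'}$.

*Proof:* First suppose that $f$ is $C^3$ on the closed cube, with $\|f\|\le B$ and $1/B\le f\le1-1/B$. Let $\hat\beta_n$ be the empirical mean of the biased bits in the first $n$ tokens, and put

$$f_n(x)=f(x)-\frac1{2n}\sum_ix_i(1-x_i)\,\partial_i^2f(x).$$

Given $\hat\beta_{2n}=x$, the coordinates of $\hat\beta_n$ are independent normalized hypergeometric variables whose laws do not involve $\beta$. They have means $x_i$, variances $x_i(1-x_i)/(2n-1)$, and third absolute central moments $O(n^{-3/2})$. Taylor's formula gives

$$\big|\mathrm E[f_n(\hat\beta_n)\mid\hat\beta_{2n}=x]-f_{2n}(x)\big|\le C_0Bn^{-3/2},\tag{5}$$

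where $C_0$ depends only on $d$.

Let $w_n=2C_0Bn^{-3/2}$ and $l_n=f_n-w_n$. By (5), the known function

$$\Delta_n(x)=l_{2n}(x)-\mathrm E[l_n(\hat\beta_n)\mid\hat\beta_{2n}=x]$$

takes values in $[0,2(w_n-w_{2n})]$. For a suitable $n_0=O(B^2)$, the function $l_{n_0}$ takes values in $[0,1-2w_{n_0}]$. Telescoping over $n=n_0,2n_0,4n_0,\dots$ gives

$$f(\beta)=\mathrm E\,l_{n_0}(\hat\beta_{n_0})+\sum_n\mathrm E\,\Delta_n(\hat\beta_{2n}).\tag{6}$$

The upper endpoints of these ranges sum to one. Using fair bits, choose a term of (6) with probability equal to its upper endpoint. Read the tokens it requires, and return $1$ with probability equal to its value divided by that endpoint. This is an $f$-coin. Its cost is $O(B^2)$ and does not depend on $\beta$.

For the general case, let $N$ be the number of trials needed for $4L$ successes. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $s=\mathrm E\chi(N^2\kappa)$. A union bound gives

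$$1-s\le\Pr\{N<(2/\kappa)^{1/2}\}\le(2\kappa)^{2L}\le\kappa^L.$$

The sum defining $1-s$ involves only values $N<(2/\kappa)^{1/2}$. Differentiating it term by term shows that $\|s\|$ is bounded by a power of $1/\kappa$. The same is then true of $\tilde f=\frac12+(f-\frac12)/s$, which takes values in $[\kappa^L/2,1-\kappa^L/2]$.

Given $N=n$, apply the first construction to

$$\tfrac12+\chi(n^2\kappa)\big(\tilde f-\tfrac12\big).$$

This function equals $1/2$ where $\kappa\le n^{-2}$. It therefore meets the conditions of the first construction with $B$ polynomial in $n$. The overall success probability is $\frac12+s(\tilde f-\frac12)=f$. The cost is the mean of a fixed, polynomially bounded function of the negative binomial variable $N$. It is continuous in $\beta$ and bounded by a power of $1/\kappa$. □

Consider an i.i.d. sequence $\zeta_1,\zeta_2,\dots$ on a finite set, with unknown law. A *positive series* is a function of that law of the form

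$$G=\sum_\omega c_\omega\Pr\{\zeta_1^{|\omega|}=\omega\},\qquad0\le c_\omega<\infty,$$

where $\omega$ ranges over finite words. Equivalently, it is a power series in the letter probabilities with nonnegative coefficients. Let $J$ be independent of the sequence, with

$$\Pr\{J=j\}=2^{-j-1},\qquad j\ge0.\tag{7}$$

Then $\mathrm EJ=1$, and $J$ can be drawn from fair bits at cost $2$.

*Lemma 4:*

a) Every positive series is the mean of a nonnegative integer-valued function of $(J,\zeta_1^J)$.

b) Every continuous function on $(0,1)^d$ with positive infimum is a positive series for the token sequence.

*Proof:* a) Use binary expansions to write $c_\omega=\sum_{j\ge|\omega|}n_{\omega,j}2^{-j-1}$ with integers $n_{\omega,j}\ge0$. Take the sum of $n_{\omega,J}$ over the prefixes $\omega$ of $\zeta_1^J$.

b) Let $G\ge c>0$, and let $E$ be a compact subset of the open cube. Choose a continuous function on the closed cube that lies between $0$ and $G/3$ and equals $G/3$ on $E$. Approximate it uniformly within $c/12$ by one of its Bernstein polynomials $H$. Then $H$ is a positive series, $H\le G/2$ everywhere, and $H\ge G/4$ on $E$. Repeat with $G-H$, along an increasing sequence of compact sets that exhausts the cube. The remainders tend to zero pointwise. □

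### D. The Construction

*Proof of Theorem 3:* Let $k$ be a large integer, not depending on $\beta$, and set

$$\delta=\kappa^{k+K+2},\qquad S_n=(1-\delta)^{n-\ell},\qquad g_n=\delta S_n\quad(n\ge\ell).$$

We will select some gates, called *markers*, whose spacings have law $(g_n)$. The *age* of a site is its distance from the last marker strictly before it.

*Step 1: Selection probabilities.* For $n\ge\ell$ define

$$a_n=u_n-\sum_{s=\ell}^{n-1}g_su_{n-s},\qquad b_n=a_n/S_n.$$

Write $e_n=u_n-\bar u$ and $\Delta=\delta/(1-\delta)$. Since $\sum_{s<n}g_s=1-S_n$,

$$b_n-u_n=e_n\big((1+\Delta)^{n-\ell}-1\big)-\sum_{j=1}^{n-\ell}\Delta(1+\Delta)^{j-1}e_j.$$

We have $\|\kappa^j\|\le Cj^3\kappa^{j-3}$, with $C$ depending only on $d$. Thus $\epsilon=\|\Delta\|$ is at most $\kappa^{3K}/6$ for all $\beta$, once $k$ is large. By (4),

$$\|b_n-u_n\|\le\epsilon\kappa^{-K}\Big(ne^{-\kappa^Kn/2}+\sum_{j\ge1}e^{-\kappa^Kj/2}\Big)\le3\epsilon\kappa^{-2K}\le\kappa^K/2.\tag{8}$$

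Hence $\kappa^K/2\le b_n\le2$ and $\|b_n\|\le3\kappa^{-K}$. The functions

$$h_n=\frac{\kappa^{K+2}/b_n-\kappa^{K+3}}{1-\kappa^{K+3}}$$

lie in $[\kappa^{K+3},1/2]$. They satisfy the hypotheses of Lemma 3 with one $L$ that is independent of $n$ and of the large integer $k$.

*Step 2: Spending the tokens.* Let $W$ consist of the gates and fillers, with four slots for tokens at each gate. Consider the following reading procedure.

1. Each gate flips a $\kappa^k$-coin. On success it flips a $\kappa^{K+3}$-coin. If both succeed, it is a marker.
2. A gate at which only the first coin succeeded waits until its age $n$ is known. It then flips an $h_n$-coin and becomes a marker on success.
3. A site $t$ of age less than $\ell$ flips a $\delta$-coin and calls the result $V_t$. At any other site, $V_t$ indicates whether $t$ is a marker.
4. Each site with $V_t=1$ uses fair bits to choose a color, red or blue with equal probabilities, and two independent variables $J,J'$ with law (7). It reads $J'$ tokens. It then reads a further number of *padding* tokens, specified below as a function of $J'$ and those $J'$ tokens.

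Markers created by instruction 1 occur arbitrarily far to the left. Starting from any of them, ages are determined one gate after another. To arrange the procedure in rounds, let a site make its next request in round $i$ if the information it needs is already available within distance $i$. Every site halts almost surely in the ideal run.

A gate of age $n$ becomes a marker with probability

$$\kappa^k\big(\kappa^{K+3}+(1-\kappa^{K+3})h_n\big)=\delta/b_n.$$

Start at a marker, and let $T$ be the distance to the next one. If $\Pr\{T=s\}=g_s$ for $\ell\le s<n$, the renewal property gives $\Pr\{T\ge n,\text{ gate at }n\}=a_n$. Therefore $\Pr\{T=n\}=a_n\delta/b_n=g_n$. By induction $T$ has law $(g_n)$, and the density of markers is

$$\rho=\frac1{\mathrm ET}=\frac{\delta}{1+(\ell-1)\delta}.\tag{9}$$

After a marker, $V$ consists of $\ell-1$ independent Bernoulli($\delta$) bits, followed by such bits up to and including the first $1$, at which the construction regenerates. Thus $V$ is i.i.d. Bernoulli($\delta$) after any marker. Being stationary and ergodic, it is i.i.d. on the whole line.

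Let $c(\beta)$ be the mean number of requests per site, excluding padding. Instruction 4 costs $6$ before padding, so

$$c\le\bar u\Big(\frac{32}{15}+\kappa^k\big(3+\kappa^{-L'}+9\ell\big)\Big)\le3\bar u\tag{10}$$

for large $k$. Fix such a $k$.

The function $c$ is continuous. Indeed, every coin has continuous cost, the costs of the $h_n$-coins are at most $\kappa^{-L'}$, and gates of age $n$ have density $\rho a_n\le\rho S_n$. The series for $c$ therefore converges locally uniformly.

Since $\bar u\ge\kappa^K\ge\delta$, the function $(4\bar u-c)/\delta$ is continuous and at least $1$. By Lemma 4 we can choose the number of padding tokens to have exactly this mean. The density of requests is now $4\bar u$ for every $\beta$. By Lemma 2, the token source is finitarily isomorphic to $W$ together with the ideal transcripts.

*Step 3: Regrouping.* Let $\bar V_t$ be the transcript of instruction 4 if $V_t=1$, and a blank otherwise. The process $\bar V$ is i.i.d.

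A *segment* consists of all remaining data from just after one marker up to and including the next: the gates, the fillers, and the transcripts of instructions 1–3. Its *type* is the word that $V$ spells on it. There are countably many types.

The markers are a finitary function of $V$. A $1$ preceded by $\ell-1$ zeros is a marker, and each subsequent marker is the first $1$ at distance at least $\ell$ from the previous one. The segments following a marker are i.i.d. and independent of the past. It follows that, given $\bar V$, all segments are independent, with laws depending only on their types and on the source.

The process of Step 2 is thus finitarily isomorphic to $\bar V$ together with one slot at each marker, holding the segment that ends there. A type $\omega$ with $i$ ones and $j$ zeros has density

$$\rho\,\delta^i(1-\delta)^j.\tag{11}$$

*Step 4: Gathering samples at the red sites.* Apply Lemma 2 to $\bar V$ alone. The base process records $\bar V_t$ at the red sites. Every other site is a slot holding the item $\bar V_t$. Given the base, these items are i.i.d., and each is blue with probability $b=\delta/(2-\delta)$.

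Each red site requests items until it has received $J$ blue ones, where $J$ is the variable it drew in instruction 4. The density of requests is

$$\frac\delta2\cdot\frac{\mathrm EJ}{b}=1-\frac\delta2,$$

which is the density of slots. Hence $\bar V$ is finitarily isomorphic to the process $Z$ in which each red site holds its own symbol and its answers, and all other sites are blank. The process $Z$ is i.i.d., because a red site's requests depend only on its own data.

*Step 5: Moving the segments.* Each red site has received at least $J$ items. The blue indicators of the first $J$ are i.i.d. Bernoulli($b$). We have

$$\delta=b\sum_{m\ge0}\Big(\frac{1-b}2\Big)^m,\qquad1-\delta=\sum_{m\ge1}\Big(\frac{1-b}2\Big)^m,$$

$$\frac{\rho}{\delta/2}=\frac2\ell\sum_{m\ge0}\Big(\frac{\ell-1}{\ell}\Big)^m(1-\delta)^m.$$

So (11) divided by $\delta/2$ is a positive series for these indicators. By Lemma 4a, there are nonnegative integers $N_\omega(Z_t)$, zero off the red sites, whose means equal (11). Their sum over $\omega$ has mean $\rho$ and is almost surely finite.

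Apply Lemma 2 with base $Z$ and with the segments as items. Site $t$ requests $N_\omega(Z_t)$ segments of each type $\omega$. Let $Y_t$ consist of $Z_t$ and the answers. Each site's requests depend only on $Z_t$, so $Y$ is i.i.d. The composition of the isomorphisms above maps the token source to $Y$, and none of them depends on the source.

Each $Y_t$ consists of finitely many tokens, integers, and fillers. This proves the assertion about the alphabet. Finally, if $G\ge\kappa^K$ is continuous, apply Lemma 4 to $2G/\delta$, using a red site's own $J'$ tokens. Taking the value zero at other sites gives a function of $Y_0$ with mean $G$. □

## IV. Markov and Gaussian Sources

### A. Positive Markov Sources

*Proof of Theorem 1:* First let the cells be the letters of a finite alphabet $A$, two of which are called $0$ and $1$.

A *switch* is a pair of words of equal length. We use the switch

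$$(0^r\,0^{r+1}\,0^r,\ \ 0^r\,w\,0^r)$$

for each of the $d=|A|^{r+1}-1$ words $w\in A^{r+1}\setminus\{0^{r+1}\}$. We also use the switch $(0^r\,10\,0^r,\ 0^r\,01\,0^r)$. In any context, replacing the first word of the switch for $w$ by the second multiplies the probability by

$$o_w=\frac{P(w\,0^r\mid0^r)}{P(0^{2r+1}\mid0^r)}.\tag{12}$$

For the last switch the corresponding factor is $1$.

List each switch four times, and put $m=4(d+1)$. A *gate word* is a word

$$1^{3r+2}\,s_1\,1\,s_2\,1\cdots s_m\,1\,0^{3r+2},$$

where $s_i$ is either word of the $i$th switch. All gate words have the same length $\ell$. Two occurrences cannot overlap, because $1^{3r+2}$ appears only at the start of a gate word and every gate word ends in $0$.

Place a gate at the end of each occurrence. The chain regenerates there, since its state is $0^r$. The filler is the word between two occurrences. By (12), the choices in the switches are independent of each other and of all fillers. They form four tokens with $\beta_w/(1-\beta_w)=o_w$. This description and the original sequence are finitary functions of each other.

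Definition 2 requires a renewal process for every $\beta$ in the cube. Given any $\beta$, put $o_w=\beta_w/(1-\beta_w)$ and $o_{0^{r+1}}=1$. For $s\in A^r$ and $a\in A$, let $s'$ be the last $r$ letters of $sa$, and define

$$M(s,s')=o_{sa}/o_{s0}.$$

The other entries of $M$ are zero. Let $\lambda$ and $v$ be its Perron eigenvalue and right eigenvector. Then

$$P_\beta(s,s')=\frac{M(s,s')v(s')}{\lambda v(s)}$$

is a positive chain of order $r$. If $\beta$ arises from a source $P$ through (12), then

$$M(s,s')=\frac{P(a\mid s)\,P(0^r\mid s')}{P(0\mid0^r)\,P(0^r\mid s)},$$

so $P_\beta=P$. We assign to each $\beta$ the gate process of $P_\beta$.

It remains to verify (3) and (4). Let $\Pi_\beta$ be the matrix whose rows are the stationary law of $P_\beta$. The entries of both matrices are real analytic and semialgebraic in $\beta$, and so are their derivatives.

A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth [20, Prop. 2.6.2]. Apply this on $\{(\beta,t):\beta\in[0,1]^d,\ t\kappa(\beta)=1\}$. We obtain $K_1$ such that all transition probabilities are at least $\kappa^{K_1}$, and all derivatives of $P_\beta$ and $\Pi_\beta$ through order three are bounded by $\kappa^{-K_1}$.

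For $n\ge\ell$,

$$u_n=\sum_sP_\beta^{\,n-\ell}(0^r,s)\,P_\beta(\text{gate word}\mid s)\ge\kappa^{\ell K_1},\tag{13}$$

which gives (3). Every entry of $P_\beta^r$ is at least $\kappa^{rK_1}$. Doeblin's bound shows that, for $j\ge1$, the matrix $P_\beta^j-\Pi_\beta=(P_\beta-\Pi_\beta)^j$ has absolute row sums at most $2(1-\kappa^{rK_1})^{\lfloor j/r\rfloor}$.

A derivative of this power of order at most three is a sum of at most $j^3$ products. Each contains at most three differentiated factors, and at most four powers whose exponents total at least $j-3$. The derivative is therefore bounded by $\kappa^{-K_2}j^3\exp(-\kappa^{K_2}j)$ for some $K_2$. Together with (13), this gives (4) for large $K$. Theorem 3 now whitens the class.

For a general alphabet, apply this transform to the sequence of cells, and call the output $Y$. Choose $K$ so large that every word of $r+1$ cells has probability at least $\kappa^K$ under $P_\beta$. Given the cells, the symbols $X_t$ are independent, and the law of $X_t$ depends only on the cells at times $t-r,\dots,t$. Regard $X_t$ as an item with this word as its type.

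By the last assertion of Theorem 3, the density of each type is the mean of a nonnegative integer-valued function of $Y_t$. Let site $t$ request that many items of that type. Lemma 2 produces an i.i.d. process that is finitarily isomorphic to $X$. Lemma 1 gives (2). □

### B. Gaussian Autoregressions

A Gaussian autoregression never returns to the same state. We construct an event on which all the sources nevertheless regenerate exactly.

*Proof of Theorem 2:* Define $\gamma=(\gamma_0,\dots,\gamma_r)$ by

$$\frac1{2\sigma^2}\Big|1-\sum_{j=1}^ra_je^{\mathrm ij\omega}\Big|^2=\sum_{j=0}^r\gamma_j\cos j\omega.$$

By the Fejér–Riesz factorization, this identifies the stable parameters with the open convex set $\Gamma$ of strictly positive cosine polynomials of degree at most $r$. The autocovariances are smooth in $\gamma$. By the Yule–Walker equations, so is $(a,\sigma)$.

Consider a window $v=(x,z,y)$ with $x,y\in\mathbb R^r$ and $z\in\mathbb R^{3r+1}$. Its length is $\ell=5r+1$. For $0\le j\le r$, let $C_j$ be the sum of the products $v_tv_{t+j}$ that have at least one factor in $z$. Expanding the squared innovations shows that the conditional density of $(z,y)$ given $x$ has the form

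$$\varphi_\gamma(x)\,e^{-\langle\gamma,C\rangle}\,\psi_\gamma(y),\tag{14}$$

with smooth positive functions $\varphi_\gamma$ and $\psi_\gamma$.

Take the reference window $x=(5,\dots,5)$, $z=0^r10^{2r}$, $y=(7,\dots,7)$. Two occurrences of a small neighborhood of it cannot overlap. At this point, the Jacobian matrix of $C$ with respect to the entry $1$ and the $r$ entries following it is $\mathrm{diag}(2,1,\dots,1)$. If $w$ denotes the other $2r$ entries of $z$, then $(x,C,w,y)$ are local coordinates.

Replace $w_1$ by the integral, with respect to $w_1$, of the density of Lebesgue measure in these coordinates. The change of coordinates then preserves volume. It does not depend on $\gamma$.

Let $d=r+1$, and index the biased bits of a token by $0,\dots,r$. For each possible list $\tau$ of four tokens, let $n_j(\tau)$ count those whose bit $j$ is $1$. Fix a small $\eta>0$ and distinct small vectors $w_\tau$. Declare a gate at the end of a window if

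$$x\in B_1,\qquad y\in B_2,\qquad(C,w)\in\bigcup_\tau\big(B+(-\eta\,n(\tau),w_\tau)\big).\tag{15}$$

Here $B_1,B_2,B$ are boxes around the reference values. They are small enough that the translates are disjoint and the whole set lies in the coordinate neighborhood. A window satisfying (15) is described uniquely by $x$, $y$, $\tau$, and a point $\zeta\in B$.

Condition on all symbols up to and including $x$, and on (15). By (14), the variables $\tau$, $\zeta$, and $y$ are independent of each other and of the conditioning symbols. The list $\tau$ consists of four independent tokens with

$$\beta_j/(1-\beta_j)=e^{\eta\gamma_j}.\tag{16}$$

Earlier gate windows end before $x$ begins, and later symbols depend on the past only through $y$. Hence the gates form a renewal process. Let the filler consist of the previous gate's $y$, the intervening symbols, and the present gate's $x$ and $\zeta$. The pairs of gap and filler are then i.i.d. and independent of the tokens. This description and $X$ are finitary functions of each other.

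For $n\ge\ell$, the number $u_n$ is the probability of (15) at time $n$ when the state $y$ at time $0$ has density proportional to $\psi_\gamma$ on $B_2$. Given $y$, that window is a nondegenerate Gaussian vector. On compact subsets of $\Gamma$, the powers of the companion matrix decay exponentially, together with their first three derivatives in $\gamma$. The mean and covariance of the window therefore converge to their stationary values at an exponential rate, with three derivatives, uniformly for $y\in B_2$.

The probability of (15) is a smooth positive function of that mean and covariance. Thus, uniformly on compact subsets of $\Gamma$, $u_n\to\bar u$ exponentially in $C^3$, and $u_n$ is bounded away from zero for $n\ge\ell$.

Finally, choose $\gamma^\circ\in\Gamma$ and a smooth cutoff $0\le\chi\le1$ that has compact support in $\Gamma$ and equals $1$ on the given compact set. For any $\beta$, solve (16) for $\gamma\in\mathbb R^d$, and assign to $\beta$ the gate process with parameter $\chi(\gamma)\gamma+(1-\chi(\gamma))\gamma^\circ$. By convexity this parameter stays in a compact subset of $\Gamma$. It is constant near the boundary of the cube. Hence (3) and (4) hold for large $K$. Theorem 3 and Lemma 1 complete the proof. □

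## V. Limits of Universal Whitening

*Theorem 4:* None of the following classes has a universal whitening transform:

a) the binary Markov sources of all finite orders with positive transition probabilities;

b) the first-order Markov sources on $[0,1]$ whose transition densities are each bounded away from $0$ and $\infty$;

c) the ergodic first-order chains on four letters, with zero probabilities allowed.

*Proof:* Suppose that such a transform exists. In each case we find distinct sources $P,Q$ and sources $P_n,Q_n,R_n$ with positive transition densities such that

$$\bar D(P_n\|R_n)\to0,\qquad\bar D(Q_n\|R_n)\to0,\tag{17}$$

while $P_n\to P$ and $Q_n\to Q$ on every event that depends on finitely many symbols.

This leads to a contradiction. By Lemma 1 and Pinsker's inequality, (17) implies that the total variation distance between $F_{P_n}$ and $F_{Q_n}$ tends to zero. For a Borel set $E$, consider the event that a window of radius $R$ determines an output in $E$. Letting first $n$ and then $R$ grow gives $\liminf_nF_{P_n}(E)\ge F_P(E)$. The same holds for the complement, so $F_{P_n}(E)\to F_P(E)$, and likewise for $Q$. Thus $F_P=F_Q$, which is impossible for an invertible code.

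a) Let $P_n=P$ and $Q_n=Q$ be i.i.d. Bernoulli($1/3$) and Bernoulli($2/3$). Let $R_n$ draw the next symbol as $Q$ does if most of the last $2n+1$ symbols are ones, and as $P$ does otherwise. The law of large numbers gives (17).

b) Let $P,Q$ be i.i.d. with distinct densities $p,q$ bounded away from $0$ and $\infty$. Divide $[0,1]$ into $2n$ equal intervals, and let $E_n$ be the union of alternate ones. Let $P_n,Q_n$ be i.i.d. with densities

$$p_n\propto p\,(1_{E_n}+n^{-1}1_{E_n^c}),\qquad q_n\propto q\,(n^{-1}1_{E_n}+1_{E_n^c}).$$

These densities are uniformly bounded and converge weak-\* to $p$ and $q$. Their finite products therefore converge on every Borel set. Let $R_n$ use $p_n$ after a symbol in $E_n$, and $q_n$ otherwise. Then

$$\bar D(P_n\|R_n)=P_n\{X_0\notin E_n\}\,D(p_n\|q_n)=O(n^{-1}\log n),$$

and the same bound holds for $Q_n$.

c) Let $P$ be i.i.d. uniform on $\{1,2\}$ and $Q$ i.i.d. uniform on $\{3,4\}$. Obtain $P_n$ and $Q_n$ by spreading mass $1/n$ evenly over the two unused letters. Define $R_n$ as in b), with $E_n=\{1,2\}$. The same estimate gives (17). □

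In summary, the simultaneous whitening transform assumed in [2] exists without knowledge of the sources for the class $\mathcal M_r$ and for compact sets of stable zero-mean Gaussian autoregressions of a fixed order. It does not exist for the three classes of Theorem 4. Our construction is not intended as a practical algorithm. We do not know how short its windows can be made, whether a finite output alphabet suffices for finite-alphabet sources, or whether compactness can be removed from Theorem 2.
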